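# Identifying Latent Causes with Factorized Priors Despite Explaining Away

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies what a conditionally factorized prior learns when the conditioning variable is caused by the latent factors. Causes of a target are dependent given that target, so the multi-task linear causal model of Chen et al. (2024) is misspecified in every task with two causes. We show that the factorized Gaussian likelihood is nevertheless globally maximized at the true factors, at every signal-to-noise ratio, whenever the regression weights follow a Gaussian scale mixture across tasks. The maximizer is unique up to permutations and scaling unless the model itself is unidentifiable. No sparsity, spurious features or covariate shift are needed. Among exponential power weights, Gaussian tails are the exact boundary for recovery. Finally, we prove a dichotomy for nonlinear encoders. End-to-end training is also exact if no task has two causes together with an effect, and otherwise prefers an entangled representation to every disentangled one.

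## 1 Introduction

Many approaches to identifiable representation learning fit a prior under which the latent factors are independent given an observed variable. In supervised learning that variable is the target. This creates a difficulty when some factors cause the target: independent causes become dependent once their common effect is observed. The phenomenon is known as explaining away.

Chen et al. (2024) meet this difficulty in their multi-task linear causal model (MTLCM). They integrate out the regression weights under a Gaussian prior whose variance $\tau^2$ tends to infinity, and argue that the result factorizes. However, the integrated density of the target given the causes $z_c$ is

$$\mathcal N(y\mid 0,\tau^2|z_c|^2+\sigma^2)\sim \big(\sqrt{2\pi}\,\tau|z_c|\big)^{-1}.$$

The factor $1/|z_c|$ survives normalization and does not factorize. Moreover, the weights are fixed within a task. Their Theorem 3.8 assumes that the data follow the factorized model, so it does not apply to their causal graph once a task has two causes. Yet their method recovers the factors almost perfectly in linear simulations.

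In this work, we ask: **for which distributions of regression weights does the factorized likelihood recover causes that it cannot model?** The distribution of weights across tasks turns out to be decisive, although every individual task may remain misspecified.

### 1.1 Contributions

1. For Gaussian scale mixture weights, we determine *all global optima* of the misspecified likelihood, with a stability inequality and a finite-task rate (Theorem 3.3, Corollary 3.4).
2. For independent weights with density proportional to $e^{-|w/\tau|^p}$, recovery holds *exactly when* $p<2$ (Theorem 3.5).
3. Under its own weight prior, the MTLCM objective as trained is consistent with *two samples per task* (Theorem 3.6). For arbitrary bounded weights, we find the order of the bias (Proposition 3.7).
4. We characterize when the two stages of the method can be merged (Theorem 3.8).

### 1.2 Organization of the Paper

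Section 2 discusses earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Conditional Prior Models

Hyvärinen et al. (2019) and Khemakhem et al. (2020) assume conditional independence of the factors. Lu et al. (2022) accommodate explaining away by fitting a non-factorized prior. Ahuja et al. (2022) let the factors cause the labels, and separate them using independence and non-Gaussianity. Li et al. (2026) allow a misspecified observation structure, but use conditional independence for component-wise recovery from multiple domains. We keep the factorized prior while conditional independence fails.

### 2.2 Task Sparsity

Lachapelle et al. (2023) identify the factors by making the task heads sparse. They require that, for every ordered pair of factors, some tasks use the first and not the second. Park et al. (2026) extend the sparsity approach to nonlinear heads. Both need tasks that ignore some factors exactly. Our condition allows fully dense weights. On the other hand, Lachapelle et al. allow correlated causes, which we do not.

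### 2.3 Joint Diagonalization and Misspecified ICA

Our linear objective is the criterion of Flury (1984) and Pham and Cardoso (2001). Its global optimality is classical when the matrices are jointly diagonalizable, which ours generally are not.

Amari et al. (1997) give local stability conditions for misspecified ICA, and Hyvärinen and Hurri (2004) treat sources with dependent variances. Ribot et al. (2025) observe that, for dependent sources, an ICA contrast can have its global optimum away from the truth. Rohe and Zeng (2023) show that varimax identifies independent leptokurtic loadings. Their result could be applied to task heads, but it concerns a different estimator. Our main theorem allows dependent weights and needs only logarithmic moments.

Combining a row-wise superadditivity inequality with Hadamard's inequality is a known scheme (Pham, 2000). So is comparing Gaussian mixtures by majorization (Eskenazis et al., 2018). The new step is to prove the row-wise inequality for the covariances produced by explaining away.

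## 3 Identifiability under Explaining Away

### 3.1 Problem Formulation

Let $d\ge2$. A task $t$ is a random tuple $(\lambda,\sigma,w,\gamma)$ with $\lambda\in(0,\infty)^d$, $\sigma>0$, $w,\gamma\in\mathbb R^d$ and $w_j\gamma_j=0$ for all $j$. With $\Lambda=\operatorname{diag}\lambda$, its data are

$$y=w^\top\varepsilon+e,\qquad z=\varepsilon+\gamma y,\qquad x=f(z).$$

Here $\varepsilon\sim\mathcal N(0,\Lambda)$ and $e\sim\mathcal N(0,\sigma^2)$ are independent, and $f$ is a Borel injection shared by all tasks. Factor $j$ is a *cause* if $w_j\ne0$, and an *effect* (a spurious feature) if $\gamma_j\ne0$. The process of Chen et al. is the special case with a random causal set $S$ and

$$\lambda_j=1,\ \gamma_j=0\quad(j\in S),\qquad \lambda_j=\sigma_s^2\le1,\ w_j=0\quad(j\notin S).\tag{1}$$

We write $\mathbb E_t$ for expectation within a task and $\mathbb E$ for expectation over tasks. Put $\omega=\Lambda^{1/2}w/\sigma$, so that $|\omega|^2$ is the signal-to-noise ratio. We assume that $\mathbb E|\log\lambda_j|$ and $\mathbb E\log(1+|\omega|^2)$ are finite. Gaussian conditioning gives

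$$C:=\operatorname{Cov}_t(z\mid y)=\Lambda^{1/2}\Big(I-\frac{\omega\omega^\top}{1+|\omega|^2}\Big)\Lambda^{1/2}.\tag{2}$$

This matrix is diagonal exactly when the task has at most one cause.

A representation is $s=g(z)$, where the Borel injection $g:\mathbb R^d\to\mathbb R^d$ is the encoder composed with $f$. Fitting a factorized prior with task-specific slopes $m\in\mathbb R^d$ and variances $v\in(0,\infty)^d$ leaves the loss

$$J(g)=\mathbb E J_t(g),\qquad J_t(g)=2\inf_{m,v}\ \mathbb E_t\,\mathrm{KL}\big(p_t(s\mid y)\,\|\,\mathcal N(my,\operatorname{diag}v)\big).$$

For linear maps and normalizing flows, minimizing $J$ is maximum likelihood. The MTLCM also restricts the range of $v$; we treat that restriction in Section 3.3.3.

### 3.2 Stage 1: Reduction to Linear Mixing

The Bayes predictor is $\mathbb E_t[y\mid x]=\beta^\top z$, where

$$\beta=\frac{w/\sigma^2+\Lambda^{-1}\gamma}{1/\sigma^2+\gamma^\top\Lambda^{-1}\gamma}.$$

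Call the tasks *diverse* if no proper subspace contains $\beta$ almost surely. Suppose that they are, and that features $h(x)\in\mathbb R^d$ with linear heads attain the Bayes predictor in almost every task. Then $d$ independent linear functions of $z$ are linear in $h$, so $h$ is an invertible linear image of $z$. This is the argument of Chen et al. (Theorem 3.2), applied to $\beta$.

### 3.3 Stage 2: The Misspecified Linear Likelihood

Stage 2 therefore searches over $g(z)=Bz$ with $B$ invertible. If $B$ has rows $b_i^\top$, then $J(g)=L(B)-\mathbb E\log\det C$, where

$$L(B)=\sum_{i=1}^d\Phi(b_i)-\log(\det B)^2,\qquad \Phi(b)=\mathbb E\log b^\top Cb.$$

#### 3.3.1 Identifiability Theory

**Definition 3.1 (Scale mixture weights).** The weights form a *Gaussian scale mixture* if there is a random $\alpha\in[0,\infty)^d$ such that $\omega\sim\mathcal N(0,\operatorname{diag}\alpha)$ given $(\lambda,\alpha)$.

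This includes Gaussian, Laplace, Student, horseshoe and Gaussian spike-and-slab weights. The entries of $(\lambda,\alpha)$ may be arbitrarily dependent, and $\gamma$ may depend on $w$.

**Definition 3.2 (Twins).** Factors $j$ and $k$ are *twins* if $\alpha_j=\alpha_k$ almost surely and $\lambda_j/\lambda_k$ is almost surely constant. This is an equivalence relation.

No method can separate distinct twins in this model class. To see this, rescale them so that $\lambda_j=\lambda_k$, and let $R$ rotate their plane. Replacing $(f,z,w,\gamma)$ by $(f\circ R^\top,Rz,Rw,R\gamma)$ preserves the observed law of every task and preserves Definition 3.1. The supports of $w$ and $\gamma$ stay disjoint, because almost surely either $w_j=w_k=0$ or $\gamma_j=\gamma_k=0$.

Let $\kappa_j=\exp\mathbb E\log C_{jj}$. Obtain $\bar B$ from the matrix $(B_{ij}\sqrt{\kappa_j})$ by normalizing each row to unit length, and define

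$$\operatorname{err}(B)=\min_{\pi}\frac1d\sum_i\big(1-\bar B_{i,\pi(i)}^2\big),$$

where $\pi$ ranges over permutations. This vanishes exactly at scaled permutation matrices.

**Theorem 3.3.** *Suppose the weights form a Gaussian scale mixture.*

*(i) There are constants $\delta_{jk}\ge0$, vanishing exactly for twins, such that every invertible $B$ satisfies*

$$L(B)-L(I)\ \ge\ \sum_{i,j,k}\delta_{jk}\bar B_{ij}^2\bar B_{ik}^2-\log(\det\bar B)^2\ \ge\ 0.$$

*(ii) $B$ minimizes $L$ if and only if $\bar B$ is orthogonal and each row is supported on one twin class.*

*(iii) If no distinct factors are twins, the minimizers are exactly the scaled permutations. With $\delta=\min(1,\min_{j\ne k}\delta_{jk})$,*

$$\operatorname{err}(B)\le\frac{3\,(L(B)-L(I))}{\delta d}.$$

The proof is in Appendix A. The only ambiguities of the misspecified likelihood are thus those of the model itself. The inequality also controls the effect of using finitely many tasks.

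**Corollary 3.4.** *In the setting of (iii), let $\hat B$ minimize $L$ with $\mathbb E$ replaced by the average over $N$ independent tasks. Let $F=\max_j|\log\lambda_j|+\log(1+|\omega|^2)$. For a universal constant $c$,*

$$\mathbb E\operatorname{err}(\hat B)\le\frac c\delta\sqrt{\frac{d\,\mathbb EF^2}{N}}.$$

#### 3.3.2 A Sharp Threshold at Gaussian Tails

One might expect symmetric weights to suffice, since the off-diagonal entries of $C$ then average to zero. The next result, proved in Appendix B, shows otherwise.

**Theorem 3.5.** *Let $\Lambda=I$, $\gamma=0$ and $\sigma$ be constant. Let the $w_j$ be independent with density proportional to $e^{-|w/\tau|^p}$. For every $d\ge2$ and $\tau,\sigma>0$:*

- *if $0<p<2$, the minimizers of $L$ are exactly the scaled permutations;*
- *if $p=2$, every orthogonal matrix is a minimizer;*
- *if $p>2$, the identity is not even a local minimizer.*

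#### 3.3.3 The MTLCM as Trained

Chen et al. (Appendix G) train with soft indicators $c_j\in(0,1)$. These give slopes $\gamma_j(1-c_j)$, which are unrestricted, and variances between a fixed floor $v_0\in(0,1)$ and $1$. We therefore maximize the sample likelihood over $B$ and over all task parameters $m_t\in\mathbb R^d$, $v_t\in[v_0,1]^d$.

**Theorem 3.6.** *Assume (1) with $|S|\ge2$, a constant $\sigma\ge0$, and $w_S\sim\mathcal N(0,\tau^2I)$ given $S$, where $\tau>0$. Suppose that for all $j\ne k$, with positive probability $S$ contains exactly one of $j,k$. Fix $n\ge2$ and draw $n$ samples from each of $N$ independent tasks. Almost surely, maximizers $\hat B_N$ exist for large $N$ and remain in a compact set of invertible matrices. Every limit point as $N\to\infty$ is a scaled permutation.*

The proof is in Appendix C and also covers infinitely many samples per task. The case $\sigma=0$ corresponds to the flat limit $\tau\to\infty$. Although each task adds $2d$ fitted parameters, the incidental parameter bias of Neyman and Scott (1948) can affect only the scaling.

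#### 3.3.4 Arbitrary Weights

Outside the scale mixture class, low-noise spurious features still give approximate recovery.

**Proposition 3.7.** *Assume (1), and fix any law of $(S,\omega)$ with $|\omega|$ bounded and $\mathbb P(j\notin S,\,k\in S)>0$ for all $j\neq k$. As $\sigma_s\to0$, every minimizer of $L$ is $I+O(\sigma_s^2)$ after permuting rows and scaling the diagonal to one. If the weights are nonnegative and tasks with at least two causes have positive probability, then $\|B-I\|$ has exact order $\sigma_s^2$.*

The proof is in Appendix D. The simulations of Chen et al. use positive weights and $\sigma_s=0.1$, so this is the result closest to their experiments.

### 3.4 Merging the Two Stages

We now minimize $J$ over all representations, without Stage 1. Call a task *mixed* if it has at least two causes and at least one effect. Call $g$ *disentangled* if $g_i(z)=\varphi_i(z_{\pi(i)})$ for a permutation $\pi$ and Borel injections $\varphi_i$.

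**Theorem 3.8.**

*(a) Suppose the weights form a Gaussian scale mixture and mixed tasks have probability zero. Then $J(g)\ge J(\mathrm{id})$ for every Borel injection $g$. If the tasks are also diverse and no distinct factors are twins, equality holds exactly when $g$ is a scaled permutation almost everywhere.*

*(b) Suppose mixed tasks have positive probability, and $\lambda_j^{\pm1},\sigma^{\pm1},w,\gamma$ have finite moments of all orders. The law of the weights is otherwise arbitrary. Then some smooth diffeomorphism $g$ satisfies $J(g)<J(\mathrm{id})\le J(g')$ for every disentangled $g'$.*

The proof is in Appendix E.

**Remark 3.9.** Spurious features play opposite roles in the two procedures. They help the linear stage (Proposition 3.7), but together with two causes they bias a nonlinear encoder. When Theorems 3.3(iii) and 3.8(b) both apply to diverse tasks, the two-stage method is exact, while unrestricted end-to-end training with the same prior is not.

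### 3.5 Discussion of Model Assumptions

Our results concern global optima, and we make no claim about reaching them by gradient descent. We take Stage 1 to be exact and set the observation noise of the MTLCM to zero. Hard binary indicators and priors with general nonlinear dependence on $y$ are not covered.

Within a task, Theorems 3.3 and 3.5, Corollary 3.4 and Proposition 3.7 use only second moments. They remain valid for non-Gaussian $\varepsilon$ and $e$, with $C$ read as the residual covariance of the linear regression of $z$ on $y$.

## 4 Examples

**Dense tasks with shared inputs.** Let $z\sim\mathcal N(0,I)$ in every task, with independent Laplace weights, constant $\sigma$ and no effects. There is no sparsity, covariate shift or conditional independence, and the factors are Gaussian. Theorem 3.8(a) still shows that the factorized likelihood recovers them among all measurable injective encoders. Since $\Lambda$ is constant, all the identifying information comes from the rank-one term in (2), the same term that makes the prior misspecified.

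**A factor used by every task.** Take (1) with $d=3$, Gaussian weights, and $S$ equal to $\{1,2\}$ or $\{1,3\}$ with equal probability. The support condition of Lachapelle et al. fails because factor 1 is never omitted. No distinct factors are twins, so Theorems 3.3 and 3.6 give recovery. If the remaining factor has $\gamma_j=1$, Theorem 3.8(b) shows that end-to-end training fails.

## 5 Conclusion

A broad Gaussian prior on the regression weights does not remove explaining away. When tasks are actually drawn from such a prior, or from any Gaussian scale mixture, the factorized linear likelihood identifies the causes regardless. The guarantee fails for lighter exponential power tails. Under moment conditions, optimality of the truth extends to nonlinear encoders exactly when mixed tasks are absent. This justifies the MTLCM objective under its own causal graph and gives a reason to keep its two stages separate.

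## References

- Ahuja, Mahajan, Syrgkanis, Mitliagkas (2022). Towards efficient representation identification in supervised learning. arXiv:2204.04606.
- Amari, Chen, Cichocki (1997). Stability analysis of learning algorithms for blind source separation. *Neural Networks*.
- Chen, Horwood, Heo, Hernández-Lobato (2024). Leveraging task structures for improved identifiability in neural network representations. *TMLR*. arXiv:2306.14861.
- Eskenazis, Nayar, Tkocz (2018). Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.*
- Flury (1984). Common principal components in k groups. *JASA*.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Hyvärinen, Hurri (2004). Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*.
- Hyvärinen, Sasaki, Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
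- Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Lachapelle et al. (2023). Synergies between disentanglement and sparsity. *ICML*. arXiv:2211.14666.
- Li, Zheng, Chen, Zhang, Huang (2026). Towards identifiable representations under misspecified structure. arXiv:2609.33273.
- Lu, Wu, Hernández-Lobato, Schölkopf (2022). Invariant causal representation learning for out-of-distribution generalization. *ICLR*.
- Marshall, Olkin, Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer.
- Neyman, Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica*.
- Park, Frans, Abbeel (2026). Disentanglement from nonlinear task sparsity. arXiv:2612.17731.
- Pham (2000). Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.*
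- Pham, Cardoso (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*
- Ribot, Seigal, Zwiernik (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
- Rohe, Zeng (2023). Vintage factor analysis with varimax performs statistical inference. *JRSS B*.
- van der Vaart, Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## A Proofs of Theorem 3.3 and Corollary 3.4

For $\alpha\in[0,\infty)^d$, let $q^{(j)}\in\mathbb R^{d-1}$ be the decreasing rearrangement of $\alpha$ with entry $j$ deleted. Put $Q_j=\sum_lq^{(j)}_l\xi_l^2$, using the same independent standard normals $\xi_1,\dots,\xi_{d-1}$ for every $j$.

**Lemma A.1.** *If $\omega\sim\mathcal N(0,\operatorname{diag}\alpha)$ and $|u|=1$, then*

$$\mathbb E\log\big(1+|\omega|^2-(u^\top\omega)^2\big)\ge\mathbb E\log\Big(1+\sum_ju_j^2Q_j\Big).$$

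*Equality holds if $\alpha$ is constant on the support of $u$.*

*Proof.* Assume $\alpha_1\ge\dots\ge\alpha_d$ and put $D=\operatorname{diag}\alpha$. Let the columns of $U$ be an orthonormal basis of $u^\perp$, and let $\mu_1\ge\dots\ge\mu_{d-1}$ be the eigenvalues of $U^\top DU$. Define

$$\Psi(x)=\mathbb E\log\Big(1+\sum_lx_l\xi_l^2\Big),\qquad \bar q=\sum_ju_j^2q^{(j)}.$$

The claim is $\Psi(\mu)\ge\Psi(\bar q)$. Note that $\bar q$ is decreasing.

Fix $m\le d-1$ and let $D_+=\operatorname{diag}((\alpha_j-\alpha_{m+1})_+)$. Since $D\preceq\alpha_{m+1}I+D_+$ and $D_+\succeq0$,

$$\sum_{l\le m}\mu_l\le m\alpha_{m+1}+\operatorname{tr}(U^\top D_+U)=\sum_{j\le m}\alpha_j-\sum_{j\le m}u_j^2(\alpha_j-\alpha_{m+1})=\sum_{l\le m}\bar q_l.$$

The last equality holds because deleting entry $j\le m$ replaces $\alpha_j$ by $\alpha_{m+1}$ among the $m$ largest entries. For $m=d-1$ the inequality is an equality.

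Hence $\bar q$ majorizes $\mu$, so $\mu$ is a convex combination of permutations of $\bar q$ (Marshall et al., 2011, Chapter 2). The claim follows because $\Psi$ is concave and symmetric. If $\alpha$ is constant on the support of $u$, then $u$ is an eigenvector of $D$ and $\mu=\bar q$. ∎

*Proof of Theorem 3.3.* Take $\xi$ independent of $(\lambda,\alpha)$, and set

$$c_0=\mathbb E\log(1+|\omega|^2),\qquad V_j=\frac{\lambda_j(1+Q_j)}{\kappa_je^{c_0}}.$$

Given $(\lambda,\alpha)$, the variable $Q_j$ has the law of $|\omega|^2-\omega_j^2$. Thus (2) gives $\mathbb E\log V_j=0$.

For $b\ne0$, let $u=\Lambda^{1/2}b/|\Lambda^{1/2}b|$. Then

$$b^\top Cb=b^\top\Lambda b\ \frac{1+|\omega|^2-(u^\top\omega)^2}{1+|\omega|^2}.$$

Applying Lemma A.1 conditionally on $(\lambda,\alpha)$ yields $\Phi(b)\ge\mathbb E\log\sum_j\kappa_jb_j^2V_j$.

Put $\theta_j=\kappa_jb_j^2/\sum_k\kappa_kb_k^2$. Since $\sum_j\theta_jV_j=\sum_{j,k}\theta_j\theta_k(V_j+V_k)/2$, Jensen's inequality gives

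$$\Phi(b)\ge\log\sum_j\kappa_jb_j^2+\sum_{j,k}\delta_{jk}\theta_j\theta_k,\qquad \delta_{jk}:=\mathbb E\log\frac{V_j+V_k}2.\tag{3}$$

By the AM–GM inequality, $\delta_{jk}\ge0$, with equality exactly when $V_j=V_k$ almost surely. This means that $\lambda_j(1+Q_j)$ is a nonrandom multiple of $\lambda_k(1+Q_k)$. Comparing coefficients of these polynomials in $\xi$, this holds exactly when $\lambda_j/\lambda_k$ is constant and $q^{(j)}=q^{(k)}$. The latter is equivalent to $\alpha_j=\alpha_k$. So $\delta_{jk}$ vanishes exactly for twins.

(i) We have $L(I)=\sum_j\log\kappa_j$ and

$$(\det\bar B)^2=\frac{(\det B)^2\prod_j\kappa_j}{\prod_i\sum_j\kappa_jB_{ij}^2}.$$

Summing (3) over the rows proves the first inequality. Hadamard's inequality gives $|\det\bar B|\le1$, with equality exactly for orthogonal $\bar B$.

(ii) Necessity follows from (i). For a row supported on one twin class, Lemma A.1 is an equality and the relevant $V_j$ coincide. So (3) is an equality, which proves sufficiency.

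(iii) Put $T=\sum_i(1-\max_j\bar B_{ij}^2)$ and $\Delta=-\log(\det\bar B)^2$. Since $\sum_{j\ne k}\theta_j\theta_k\ge1-\max_j\theta_j$, part (i) gives $L(B)-L(I)\ge\delta(T+\Delta)$.

Let each row select a column containing its largest squared entry, and let $O$ be the set of unselected columns. Matching each selected column with one of its rows gives $d\operatorname{err}(B)\le T+|O|$.

The squared column norms $a_j$ satisfy $\sum_ja_j=d$ and $\sum_{j\in O}a_j\le T$. Hadamard's inequality for columns gives $\Delta\ge\sum_j(a_j-1-\log a_j)$, a sum of nonnegative terms. Therefore

$$T+\Delta\ge\sum_{j\in O}(2a_j-1-\log a_j)\ge|O|\log2.$$

Hence $d\operatorname{err}(B)\le3(T+\Delta)$. ∎

*Proof of Corollary 3.4.* Let $\Phi_N$ be the task average and $\eta=\sup_{|b|=1}|\Phi_N(b)-\Phi(b)|$. Both objectives are invariant to row scaling. On matrices with unit rows they diverge as $\det B\to0$, so $\hat B$ exists. Its optimality gives $L(\hat B)-L(I)\le2d\eta$, and hence $\operatorname{err}(\hat B)\le6\eta/\delta$.

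The functions $C\mapsto\log b^\top Cb$ with $|b|=1$ have envelope $F$. Their subgraphs $\{b^\top Cb>e^r\}$ are defined by one quadratic inequality in $d$ parameters, so they have VC dimension $O(d)$ (Goldberg and Jerrum, 1995). A class with subgraph dimension $V$ and envelope $F$ has expected uniform deviation $O(\sqrt{V\,\mathbb EF^2/N})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This bounds $\mathbb E\eta$. ∎

## B Proof of Theorem 3.5

For $p<2$, the function $x\mapsto e^{-x^{p/2}}$ is the Laplace transform of a nondegenerate positive stable law. The weights therefore form a Gaussian scale mixture with independent nondegenerate $\alpha_j$, and no distinct factors are twins. For $p=2$, all factors are twins and the $\kappa_j$ are equal. Both cases follow from Theorem 3.3.

Let $p>2$, and let $R_\theta$ rotate the first two coordinates by $\theta$. Put $K=1+\sum_{j>2}\omega_j^2$ and $\phi(x)=\log(K+x^2)$. By (2) and symmetry,

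$$L(R_\theta)=2\,\mathbb E\,\phi(\omega_2\cos\theta-\omega_1\sin\theta)+\text{const}.$$

We may differentiate under the expectation, since $\phi'$ and $\phi''$ are uniformly bounded. The first derivative vanishes at zero.

Let $\rho$ be the density of $\omega_2$ and $\nu=\mathbb E\omega_2^2$. Integration by parts shows that half the second derivative at zero is

$$\nu\,\mathbb E\phi''(\omega_2)-\mathbb E[\omega_2\phi'(\omega_2)]=\mathbb E\frac{2k(\omega_2)}{K+\omega_2^2},\qquad k(x)=-\nu x\frac{\rho'(x)}{\rho(x)}-x^2.$$

We have $\mathbb Ek(\omega_2)=\nu-\nu=0$. Also $k(x)=x^2(|x/x_0|^{p-2}-1)$ for some $x_0>0$. Since $K$ is independent of $\omega_2$, the expression equals

$$\mathbb E\Big[k(\omega_2)\Big(\frac2{K+\omega_2^2}-\frac2{K+x_0^2}\Big)\Big].$$

The two factors almost surely have opposite signs, so this is negative. ∎

## C Proof of Theorem 3.6

Let $\hat C_t$ be the residual sum-of-squares matrix, divided by $n$, from regressing $z$ on $y$ without an intercept in task $t$. Optimizing the task parameters leaves

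$$L_N(B)=\frac1N\sum_{t,i}\ell(b_i^\top\hat C_tb_i)-\log(\det B)^2,\qquad \ell(x)=\min_{v_0\le v\le1}\Big(\frac xv+\log v\Big).$$

Write $[x]$ for the point of $[v_0,1]$ nearest to $x$. The function $\ell$ is concave, with $\ell'(x)=1/[x]$ and $\ell(x)\ge x+\log v_0$. Put $L_\infty=\mathbb EL_N$.

**Step 1: the law of a row.** Here $C=\Lambda-uu^\top$ with $u=w/\sqrt{\sigma^2+|w|^2}$. Given $S$, the vector $u$ is rotation invariant in $\mathbb R^S$. So $(u^\top b)^2$ has the law of $|b_S|^2U$, where $U$ is one squared coordinate of $u_S$. Given $S$, this variable has no atoms and has support $[0,1]$.

Given the task, $b^\top\hat Cb$ has the law of $X\,b^\top Cb$, with $X\sim\chi^2_{n-1}/n$ independent of the task. For infinitely many samples, take $X=1$. Hence, for each fixed $b$,

$$b^\top\hat Cb\overset d=\sum_jb_j^2V_j,\qquad V_j=\begin{cases}X(1-U),&j\in S,\\ X\sigma_s^2,&j\notin S.\end{cases}$$

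**Step 2: the minimum value.** In this appendix, define

$$\log\kappa_j=\min_{r>0}\{\mathbb E\ell(rV_j)-\log r\}.$$

The minimum is attained, by the lower bound on $\ell$ and $\mathbb EV_j>0$. For $b\ne0$, put $a=\sum_j\kappa_jb_j^2$, $\theta_j=\kappa_jb_j^2/a$ and $r_j=a/\kappa_j$. Then

$$\mathbb E\ell\Big(\sum_j\theta_jr_jV_j\Big)\ge\sum_j\theta_j\mathbb E\ell(r_jV_j)\ge\sum_j\theta_j\log(\kappa_jr_j)=\log a.\tag{4}$$

Hadamard's inequality now gives $L_\infty\ge\sum_j\log\kappa_j$. A diagonal matrix attains this value. Thus every row of a minimizer gives equality throughout (4).

**Step 3: uniqueness.** Suppose such a row has $\theta_j,\theta_k>0$ with $j\ne k$. Equality in Jensen's inequality forces $\ell$ to be affine between $r_jV_j$ and $r_kV_k$. Hence $[r_jV_j]=[r_kV_k]$ almost surely.

After exchanging $j$ and $k$ if needed, some value of $S$ with positive probability contains $j$ but not $k$. On that event,

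$$[r_jX(1-U)]=[r_k\sigma_s^2X].$$

The right side does not involve $U$, which is independent of $X$ and has support $[0,1]$. Continuity gives $[r_jX]=[0]$, so $r_jX\le v_0$ almost surely. It follows that $r_jV_j\le v_0$ almost surely, with strict inequality with positive probability.

Equality in the second step of (4) makes $r_j$ a minimizer in the definition of $\kappa_j$. Its first-order condition reads

$$1=\mathbb E[r_jV_j\,\ell'(r_jV_j)]=\mathbb E[r_jV_j]/v_0<1,$$

a contradiction. So every minimizer of $L_\infty$ is a scaled permutation.

**Step 4: consistency.** The average $\bar C_N$ of the $\hat C_t$ converges almost surely to $\operatorname{diag}(\mathbb EV_j)\succ0$. Moreover,

$$L_N(B)\ge\operatorname{tr}(B\bar C_NB^\top)+d\log v_0-\log(\det B)^2.$$

Since $L_N(I)$ converges, the sets $\{L_N\le L_N(I)\}$ eventually lie in a fixed compact set of invertible matrices. On that set $L_N\to L_\infty$ uniformly almost surely, because $\ell$ is Lipschitz and $\hat C$ is integrable. Minimizers therefore exist, and their limit points minimize $L_\infty$. ∎

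## D Proof of Proposition 3.7

Let $|\omega|^2\le M$, so that $\Lambda/(1+M)\preceq C\preceq\Lambda$. Implied constants depend only on the law of $(S,\omega)$.

Permute the rows of a minimizer so that the diagonal gives the largest term, in absolute value, in the expansion of $\det B$. Scale them so that $B_{ii}=1$. Then $|\det B|\le d!$, and

$$0\ge L(B)-L(I)\ge\sum_i\mathbb E\log\Big(1+\sum_{k\ne i}B_{ik}^2\frac{\lambda_k}{\lambda_i}\Big)-d\log(1+M)-2\log d!.$$

Restricting the expectation to $\{i\notin S,\,k\in S\}$ shows that $B_{ik}=O(\sigma_s)$ for $k\ne i$.

Stationarity in row $i$ reads $\mathbb E[Cb_i/(b_i^\top Cb_i)]=B^{-1}e_i$. Let a prime denote deletion of coordinate $i$. On $\{i\in S\}$, the integrand is $Ce_i/C_{ii}+O(\sigma_s)$. On $\{i\notin S\}$, we have $Ce_i=\sigma_s^2e_i$. Since $(B^{-1}e_i)'=O(\sigma_s)$,

$$Hb_i'=-\big(\mathbb E[C_{ki}/C_{ii}]\big)_{k\ne i}+O(\sigma_s),\qquad H=\mathbb E\frac{\mathbf 1_{i\notin S}\,C'}{\sigma_s^2+b_i'^\top C'b_i'}.$$

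The denominator has exact order $\sigma_s^2$. The eigenvalues of $\mathbb E[\mathbf 1_{i\notin S}C']$ lie between $\min_{k\ne i}\mathbb P(i\notin S,k\in S)/(1+M)$ and $1$. So every eigenvalue of $H$ has exact order $\sigma_s^{-2}$, and $b_i'=O(\sigma_s^2)$.

The numbers $\mathbb E[C_{ki}/C_{ii}]$ do not depend on $\sigma_s$. Under the last hypothesis of the proposition, one of them is negative by (2). This gives the matching lower bound. ∎

## E Proof of Theorem 3.8

Write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information within a task. Suppose $J_t(g)<\infty$. Then $(s,y)$ has finite divergence from a nondegenerate Gaussian, so it has a density, finite second moments and finite entropy. A Borel injection has a Borel inverse on its image, so $\mathsf I(s;y)=\mathsf I(z;y)$. Optimizing $m$ and $v$ gives

$$J_t(g)=\sum_i\log(2\pi e\rho_i)-2\mathsf h(s)+2\mathsf I(z;y),\qquad \rho_i=\min_m\mathbb E_t(s_i-my)^2>0.\tag{5}$$

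**Part (a).** We may assume $J(g)<\infty$. Let $\mathcal V$ be the subspace of vectors $b$ for which $b^\top z$ is a linear function of $g(z)$ almost everywhere. It does not depend on the task, since each law of $z$ is equivalent to Lebesgue measure.

Condition on $(\lambda,\alpha)$. We show that the conditional mean of $J_t(g)-J_t(\mathrm{id})$ is nonnegative, and that it vanishes only if $\beta\in\mathcal V$ almost surely.

*Case 1: at most one $\alpha_j$ is positive.* Then $C$ is diagonal and $J_t(\mathrm{id})=0\le J_t(g)$. Equality makes $(s,y)$ a centered Gaussian vector. Then $\beta^\top z=\mathbb E_t[y\mid s]$ is linear in $s$, as required.

*Case 2: at least two $\alpha_j$ are positive.* Since tasks are not mixed, $\gamma=0$ almost surely. So $\beta=w$ and $\zeta=\Lambda^{-1/2}z\sim\mathcal N(0,I)$. In particular, the law of $(\zeta,s)$ does not depend on $\omega$. Define

$$A=\mathbb E_t[s\zeta^\top],\qquad\Sigma=\mathbb E_t[ss^\top]\succ0,\qquad R=\Sigma-AA^\top\succeq0.$$

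The residual $s-A\zeta$ is orthogonal to both $\zeta$ and $y$. Hence $\rho_i=a_i^\top\tilde Ca_i+R_{ii}$, where $a_i^\top$ is row $i$ of $A$ and $\tilde C=\Lambda^{-1/2}C\Lambda^{-1/2}$.

Write $G(Y)=\exp\mathbb E[\log Y\mid\lambda,\alpha]$ and $\Gamma=\operatorname{diag}(G(\tilde C_{jj}))$. Then $0<\Gamma_{jj}\le1$, and $\Gamma_{jj}<1$ exactly when $\alpha_j>0$. Inequality (3), applied to the conditional law of $\tilde C$, gives $G(a^\top\tilde Ca)\ge a^\top\Gamma a$. Geometric means are superadditive, so

$$G(\rho_i)\ge(A\Gamma A^\top+R)_{ii}.$$

Now subtract (5) for $\zeta$, which has the same loss as $z$. Use Hadamard's inequality and the bound $2\mathsf h(s)\le\log\det(2\pi e\Sigma)$. We obtain

$$\mathbb E[J_t(g)-J_t(\mathrm{id})\mid\lambda,\alpha]\ge\log\frac{\det(A\Gamma A^\top+R)}{\det\Sigma\,\det\Gamma}=\log\frac{\det(\Gamma+PWP)}{\det\Gamma},$$

where $P=(I-\Gamma)^{1/2}$ and $W=I-A^\top\Sigma^{-1}A$. The equality is Sylvester's determinant identity applied to $A\Gamma A^\top+R=\Sigma-AP^2A^\top$.

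The matrix $W\succeq0$ is the residual second moment from regressing $\zeta$ on $s$. So the right side is nonnegative, and it vanishes only if $PWP=0$. In that case $W_{jj}=0$, and thus $e_j\in\mathcal V$, whenever $\alpha_j>0$. Hence $\beta=w\in\mathcal V$.

Averaging the two cases gives $J(g)\ge J(\mathrm{id})$. Under equality, diversity forces $\mathcal V=\mathbb R^d$. Then $g$ is an invertible linear map almost everywhere, and Theorem 3.3(iii) completes the proof.

**Part (b).** The divergence of a law from any product law is at least its total correlation, meaning its divergence from the product of its marginals. Total correlation is invariant under permutations and coordinate-wise Borel injections. For $z$ given $y$, it equals $J_t(\mathrm{id})/2$. Thus $J(g')\ge J(\mathrm{id})$ for every disentangled $g'$.

Relabel the factors so that $\mathbb P(w_1w_2\gamma_3\ne0)>0$. Put $\varphi=z_2^2z_3^2$. For $\eta>0$, define the diffeomorphism

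$$g_\eta(z)=\big(z_1(1+\eta\varphi),z_2,\dots,z_d\big).$$

Let $r=z_1-\mathbb E_t[z_1\mid y]$. In (5), the entropy increases by $\mathbb E_t\log(1+\eta\varphi)$. We have $\rho_1\le\mathbb E_t(r+\eta z_1\varphi)^2$, and the other $\rho_i$ are unchanged. Using $\log x\le x-1$, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,

$$J_t(g_\eta)-J_t(\mathrm{id})\le2\eta\Big(\frac{\mathbb E_t[rz_1\varphi]}{C_{11}}-\mathbb E_t\varphi\Big)+\eta^2\Big(\frac{\mathbb E_t[z_1^2\varphi^2]}{C_{11}}+\mathbb E_t\varphi^2\Big).$$

Both coefficients are integrable over tasks, by the moment assumptions and $1/C_{11}\le(1+|\omega|^2)/\lambda_1$.

Since $\operatorname{Cov}_t(r,z_k)=C_{1k}$, Gaussian integration by parts gives

$$\mathbb E_t[rz_1\varphi]=C_{11}\mathbb E_t\varphi+2C_{12}\mathbb E_t[z_1z_2z_3^2]+2C_{13}\mathbb E_t[z_1z_2^2z_3].$$

Let $\nu=\operatorname{Var}_t y$, so that $C_{12}=-\lambda_1\lambda_2w_1w_2/\nu$. If $C_{12}\ne0$, then $z_1$ and $z_2$ are causes and hence uncorrelated. Isserlis' formula then gives

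$$\mathbb E_t[z_1z_2z_3^2]=2\gamma_3^2\lambda_1\lambda_2w_1w_2=-2\nu\gamma_3^2C_{12}.$$

The term with $C_{13}$ is analogous. Therefore

$$J(g_\eta)-J(\mathrm{id})\le-8\eta\,\mathbb E\frac{\nu\,(\gamma_3^2C_{12}^2+\gamma_2^2C_{13}^2)}{C_{11}}+O(\eta^2).$$

The expectation is positive, so $J(g_\eta)<J(\mathrm{id})$ for small $\eta$. ∎
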